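# Local Approximability of Fair Shares in a Class of 0/1 Max-Min Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider 0/1 max-min LPs in which each constraint has at most $d$ variables and each objective has at most two. Local algorithms can approximate the *smallest* objective within $d/2+\epsilon$, and for $d=2$ a horizon of $O(1/\epsilon)$ suffices. We ask how much of this survives if *every* objective must approach its value in the lexicographically max-min fair solution. For $d=2$, with these values capped at one unit, a local approximation scheme still exists, but the optimal horizon is $\Theta(1/\epsilon^2)$. With a larger cap, or with the same cap and $d\ge3$, the ratio $d/2+\epsilon$ requires, for small $\epsilon$, a horizon linear in the size of the network. With no cap, so does every ratio below the ratio $d$ of the safe algorithm.

## I. Introduction

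Three access points transmit to six customers. Each access point divides one unit of time between two antennas, and each customer hears one or two antennas. Writing $x_v$ for the time given to antenna $v$, a fair division might be sought by solving

$$
\begin{aligned}
\text{maximise }\ &\min\{x_1,\ x_2,\ x_2+x_3,\ x_4,\ x_4+x_5,\ x_6\}\\
\text{subject to }\ &x_1+x_2\le1,\quad x_3+x_4\le1,\quad x_5+x_6\le1,\quad x\ge0 .
\end{aligned}\tag{1}
$$

The first two customers limit the optimum to $1/2$, so an optimal solution need not give anybody more. The other four could reasonably complain. The usual remedy is to maximise the smallest bandwidth, then the second smallest, and so on. Here this gives $x=(\frac12,\frac12,\frac14,\frac34,\frac18,\frac78)$, and the customers receive the *fair shares* $\frac12,\frac12,\frac34,\frac34,\frac78,\frac78$. The distinction grows with the network, because one congested spot determines the minimum for everybody.

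Floréen, Hassinen, Kaski and Suomela [1] approximate the optimum of programs such as (1) arbitrarily well with a local algorithm. Their algorithm does not approximate the fair shares: in (1) it gives the last customer $3/4$ for every sufficiently large horizon. We study how far any local algorithm can improve on this.

### A. Fair Shares

An instance has finite sets of *agents* $V$, *resources* $I$ and *parties* $K$. Each resource $i$ and party $k$ comes with a nonempty set of agents, $V_i$ or $V_k$, with which we often identify it. Every agent belongs to some resource. A vector $x\ge0$ is *feasible* if $\sum_{v\in V_i}x_v\le1$ for all $i$. The *utility* of party $k$ is $\omega_k(x)=\sum_{v\in V_k}x_v$, and $\omega^*$ is the maximum of $\min_k\omega_k(x)$ over feasible $x$.

As in [1], we assume throughout that
$$|V_k|\le2\quad\text{and}\quad|V_i|\le d$$
for a given constant $d\ge2$.

**Definition 1.** A feasible $x$ is *fair* if, whenever $x'$ is feasible and $\omega_k(x')>\omega_k(x)$, there is a party $k'$ with $\omega_{k'}(x')<\omega_{k'}(x)\le\omega_k(x)$.

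This is the standard notion of max-min fairness [7]. Fair solutions exist, and all of them give party $k$ the same utility $\lambda_k$, its *share* (Lemma 3).

**Definition 2.** Let $1\le c\le2$. An algorithm achieves the *ratio $\alpha$ with cap $c$* if its output $x$ is feasible and
$$\omega_k(x)\ge\min\{\lambda_k,c\}/\alpha\qquad\text{for all }k\in K .$$

With $c=1$, no party asks for more than the capacity of one resource. Since $\lambda_k\le2$, the choice $c=2$ imposes no cap. Whenever $\omega^*\le c$, the guarantee implies that $x$ approximates $\omega^*$ within $\alpha$.

### B. Local, Distributed Setting

We use the model of [1]. Distances are measured in the hypergraph on $V$ whose hyperedges are the resources and the parties. The local input of an agent consists of its identifier and of the resources and parties that contain it, listed as sets of identifiers. An algorithm has *horizon* $r$ if each $x_v$ is determined by the local inputs within distance $r$ of $v$.

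We say that a ratio *requires a linear horizon* if there is a constant $C$ such that, for every $r\ge1$, no algorithm with horizon $r$ achieves it on all instances with at most $Cr$ agents.

Our lower bounds allow globally unique identifiers. They also apply to randomised algorithms whose expected output satisfies Definition 2, since the expected output is a deterministic algorithm with the same horizon.

### C. Prior Work and Contributions

The safe algorithm $x_v=\min_{i:\,v\in V_i}1/|V_i|$ approximates $\omega^*$ within $d$ [6], [2]. The main result of [1] improves this to $d/2+\epsilon$, by a reduction to $d=2$ and an approximation scheme with horizon $O(1/\epsilon)$. No local algorithm goes below $d/2$ [2]. Later work [3]–[5] allows arbitrary nonnegative coefficients and parties of size at most $\Delta_K$, and locates the threshold at $d(1-1/\Delta_K)$. All these results concern $\omega^*$ only.

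Our main result is a tight bound on the horizon needed for the shares.

**Theorem 1.** *Let $d=2$ and $c=1$.*

*(a) An algorithm with horizon $r\ge1$ cannot achieve a ratio below $1+1/(24000\sqrt r)$. This holds on instances with $O(r^4)$ agents in which all shares are below $1$ and each agent belongs to one resource and at most two parties.*

*(b) For every $0<\epsilon\le1$, the ratio $1+\epsilon$ can be achieved with horizon $O(1/\epsilon^2)$. The implied constant is absolute.*

Among all $d\ge2$ and $1\le c\le2$, this is the only case in which the threshold $d/2$ survives. For a given $d$, write
$$\beta(q)=\max_{m=0,1,2,\dots}\Big\{\frac{d+m}{2}-\frac{m(m-1)}{q}\Big\}.$$

**Theorem 2.**

*(a) For all $d\ge2$ and $1\le c\le2$, every ratio below $cd/2$ requires a linear horizon. This is tight for $c=2$, where the safe algorithm achieves $d$. It is also tight for $d=2$, where a local algorithm achieves $c+\epsilon$.*

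*(b) For $d\ge3$ and $c=1$, every ratio below $\beta(d-1)$ requires a linear horizon, while $\beta(d)$ can be achieved with horizon $1$. Both values equal $(d+1)/2$ for $d\in\{3,4\}$. In general they are at least $(d+1)/2$, differ by at most $1/10$, and equal $9d/16+O(1)$.*

Thus, without a cap, the factor of two gained in [1] is lost entirely. We leave open the gap in (b) for $d\ge5$, as well as the exact threshold for $d\ge3$ and $1<c<2$.

For $d=2$, fair solutions are closely related to infinity-harmonic functions on graphs, also known as lex-minimal Lipschitz extensions. Lazarus et al. [8] construct these from steepest paths, and Lemma 4 is a version of their idea. Kyng et al. [9] give fast centralised algorithms, treat directed graphs, and prove a stability bound that does not decay with distance. Peres et al. [10] prove uniqueness of bounded solutions on infinite graphs. Lemma 9 can be viewed as a quantitative statement of this kind for gradients. Its proof combines two known devices: slopes do not decrease along greedy moves [10], and a convex change of variable makes a comparison strict [11]. The averaging step in Section VI is taken from [4].

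Sections II and III set up the tools. Section IV proves Theorem 1(a), by constructing a network that carries a signal of size $\Theta(1/n)$ over a distance $\Theta(n^2)$. Sections V and VI prove Theorem 1(b). Section VII proves Theorem 2.

## II. Auxiliary Results

The following facts are standard; we include a proof for completeness.

**Lemma 3.** *A fair solution exists, and all fair solutions have the same utilities. Moreover, $\lambda_k\ge\omega^*\ge1/d$ for all $k$.*

*Proof.* By compactness, there is a feasible $x$ whose utilities, sorted increasingly, are lexicographically largest. If $x'$ and $k$ violated Definition 1, a short move from $x$ towards $x'$ would improve the sorted vector. Hence $x$ is fair, and its smallest utility is $\omega^*$. The constant solution $1/d$ shows that $\omega^*\ge1/d$.

Suppose that two fair solutions $x,x'$ have different utilities. Among the parties on which they differ, choose $k$ to minimise $\min\{\omega_k(x),\omega_k(x')\}$, say with $\omega_k(x)<\omega_k(x')$. The party $k'$ of Definition 1 contradicts this choice. ∎

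## III. Presentation as a Graph

We describe the instances for Theorem 1(a) by directed graphs.

**Definition 3.** A *slope graph* is a finite directed graph with two *poles* $\top,\bot$ and a *height* $y(a)$ for each node $a$. We require that $y(\top)=1$, $y(\bot)=0$, and all other heights lie in $(0,1)$. Every arc $e=(a,b)$ has a positive *drop* $s(e)=y(a)-y(b)$, and no arc joins the two poles. A *full path* is a directed path from $\top$ to $\bot$.

A slope graph defines an instance with $d=2$ as follows.

- Each node $a$ other than the poles gives two agents $a^+,a^-$ and the resource $\{a^+,a^-\}$.
- Each arc $(a,b)$ gives the party $\{a^-,b^+\}$. Poles have no agents, so an arc at a pole gives a party of size one.

The heights are not part of the instance. They specify one feasible solution, the *height solution* $x_{a^+}=y(a)$, $x_{a^-}=1-y(a)$, in which arc $e$ has utility $1-s(e)$.

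If a full path $P$ has $|P|$ arcs, its parties partition the agents of $|P|-1$ resources. Hence every feasible $x$ satisfies
$$\sum_{e\in P}\omega_e(x)\le|P|-1,\tag{2}$$
and the height solution attains equality.

**Definition 4.** A node is *$s$-held* if it is a pole or lies on a full path whose drops are all at least $s$. A slope graph is *balanced* if both ends of each arc $e$ are $s(e)$-held.

If a directed path with drops at least $s$ joins two $s$-held nodes, it extends to a full path with drops at least $s$. In particular, all its nodes are $s$-held. A held node remains held when the graph is enlarged.

**Lemma 4.** *In a balanced graph, $\lambda_e=1-s(e)$ for every arc $e$.*

*Proof.* Let $x$ be the height solution, and let $x'$ be feasible with $\omega_e(x')>\omega_e(x)$. Extend $e$ to a full path with drops at least $s(e)$. By (2), some arc of this path has a smaller utility in $x'$ than in $x$. Its utility in $x$ is at most that of $e$. Hence $x$ is fair. ∎

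**Example 1.** Instance (1) comes from a path $\top\to a\to a'\to a''$ together with an arc from each of $a,a',a''$ to $\bot$. The heights $\frac12,\frac14,\frac18$ make this graph balanced.

## IV. Lower Bound for the Horizon

Fix a power of two $n\ge2$, and let
$$M=16n,\qquad\kappa=M^{-3}=\frac1{4096\,n^3},\qquad T=n^2/2 .$$
When we combine slope graphs, they share their poles and are otherwise disjoint, apart from the identifications that we state.

### A. Anchors

Only the heights $0$ and $1$ are given for free. We first produce heights with precision $\kappa$ that are held by drops of order $1/M$.

**Lemma 5.** *Let $y\in(\frac14,\frac34)$ be a multiple of $\kappa$. There is a balanced graph with $O(n)$ nodes that contains a $16n^2\kappa$-held node of height $y$. This node has in-degree and out-degree $1$. All nodes other than the poles have in-degree and out-degree at most $2$.*

We call the graph an *anchor* and the node its *tip*.

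*Proof.* Let $s_1=1/M$, and let $s_\nu=1/(16M)+M^{-\nu}$ for $\nu=2,3$. Then $s_1>s_2>s_3>16n^2\kappa$. For $\nu=1,2,3$ in turn, we construct such a graph with an $s_\nu$-held tip, for every multiple $y$ of $M^{-\nu}$ with
$$(\nu-1)/8<y<1-(\nu-1)/8 .$$
For $\nu=1$, take a full path of $M$ arcs with equal drops.

Let $\nu\ge2$. If $y$ is a multiple of $M^{1-\nu}$, use the previous construction. Otherwise, observe that $w=s_\nu M^\nu=M^{\nu-1}/16+1$ is odd, and hence invertible modulo $M$. Choose $j\in\{1,\dots,M-1\}$ with $jw\equiv yM^\nu\pmod M$. Then
$$y'=y-js_\nu\qquad\text{and}\qquad y''=y'+Ms_\nu$$
are multiples of $M^{1-\nu}$. Both lie within $Ms_\nu<1/8$ of $y$, so the previous construction applies to them.

Join the tip at $y''$ to the tip at $y'$ by a new path of $M$ arcs with drop $s_\nu$. Both tips are $s_\nu$-held, so the result is balanced. The new tip is the inner node of this path with height $y$. The claims on size and degrees follow from the construction. ∎

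### B. Relays

The signal that we transmit solves a discrete heat equation. For integers $|j|\le n$ and $0\le t\le T$, define
$$
\begin{aligned}
H(j,T)&=n^2-j^2,\qquad H(\pm n,t)=0,\\
H(j,t)&=\tfrac12\big(H(j-1,t+1)+H(j+1,t+1)\big)\qquad(|j|<n,\ t<T).
\end{aligned}\tag{3}
$$
Clearly $0\le H\le n^2$ and $H(j,t)=H(-j,t)$.

**Lemma 6.** *We have $0\le H(j,t+1)-H(j,t)\le1$ for all $t<T$, and $H(0,0)\ge n^2/2$.*

*Proof.* The difference is $0$ if $|j|=n$. It is $1$ if $|j|<n$ and $t=T-1$. In all other cases, by (3), it is the average of two such differences at $t+1$. The first claim follows by downward induction, and it gives $H(0,0)\ge n^2-T$. ∎

Let $\delta_t=3n^2+2t$, so that $\delta_t\le4n^2$ for $t\le T$. A *relay* has two parameters: a *base* $y_0\in[\frac38,\frac58]$ that is a multiple of $\kappa$, and a *sign* $\theta=\pm1$.

Its nodes are triples $(j,t,z)$, generated from the *root* $(0,0,0)$. Equal triples are the same node. A node is *inner* if $|j|<n$ and $t<T$, and otherwise it is a *leaf*. An inner node $(j,t,z)$ has an upper and a lower child, with the arcs
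$$(j+1,\,t+1,\,z+\delta_{t+1})\ \to\ (j,t,z)\ \to\ (j-1,\,t+1,\,z-\delta_{t+1}).$$
The height of $(j,t,z)$ is
$$y_0+\kappa\big(z+\theta H(j,t)\big).\tag{4}$$

Suppose that a node is generated through the first coordinates $0=j_0,j_1,\dots,j_t$. Summation by parts gives
$$|z|=\Big|\,j_t\delta_t-2\sum_{i<t}j_i\,\Big|\le4n^3+2Tn=5n^3 .$$
All heights are therefore within $6n^3\kappa<1/8$ of $y_0$. At a leaf $H$ is an integer, so Lemma 5 applies to its height. We complete the relay by identifying each leaf with the tip of a separate anchor of the same height.

**Lemma 7.** *For either sign, a relay is a balanced slope graph, and its root is $3n^2\kappa$-held.*

*Proof.* By (3) and (4), the two arcs between an inner node and its children have the same drop $\kappa\,g(j,t)$, where
$$
\begin{aligned}
g(j,t)&=\delta_{t+1}+\theta\big(H(j+1,t+1)-H(j,t)\big)\\
&=\delta_{t+1}+\theta\big(H(j,t)-H(j-1,t+1)\big).
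\end{aligned}
$$
Consider a child that is itself inner. For an upper child, use the second expression at the child and the first at the parent. For a lower child, do the opposite. This gives
$$g(j\pm1,t+1)-g(j,t)=2\mp\theta\big(H(j,t+2)-H(j,t)\big)\in[0,4],\tag{5}$$
by Lemma 6. The symmetry of $H$ gives $g(0,0)=3n^2+2$. Hence $3n^2\le g(j,t)\le5n^2$ at every inner node, and in particular all drops are positive.

We claim that each inner node $(j,t,z)$ and its two children are $\kappa g(j,t)$-held, and we use downward induction on $t$. A child that is a leaf is $16n^2\kappa$-held. A child that is inner is $\kappa g(j,t)$-held by (5) and induction. The node lies on a path with drops $\kappa g(j,t)$ between its children, which proves the claim. As the anchors are balanced, the lemma follows. ∎

A triple is the upper child of at most one node and the lower child of at most one node. Hence all in-degrees and out-degrees away from the poles are at most $2$, and those of the root are $1$.

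### C. Two Indistinguishable Instances

Let $\ell=512n$ and $\gamma=2n^2\kappa$, so that $\ell\gamma=1/4$. For each sign $\theta$ we build a graph $\mathcal G_\theta$ around nodes $a_0,\dots,a_\ell$.

- For even $i$, the node $a_i$ is the tip of an anchor of height $\frac58-i\gamma$. For $a_0$ and $a_\ell$, whose heights are $\frac58$ and $\frac38$, this anchor is a single full path of $M$ arcs.
- For odd $i$, the node $a_i$ is the root of a relay with base $\frac58-i\gamma$ and sign $\theta$.

Finally, add the *spine* $a_0\to a_1\to\dots\to a_\ell$.

Each spine arc has drop $\gamma-\kappa H(0,0)$ for one sign and $\gamma+\kappa H(0,0)$ for the other. Both values lie in $[n^2\kappa,3n^2\kappa]$. By Lemmata 5 and 7, both graphs are balanced.

*Proof of Theorem 1(a).* Let $n$ be the least power of two with $n^2>2r$. Then $r<T$ and $2\le n\le\sqrt{8r}$.

Let $P$ be the full path that descends from $\top$ to $a_0$ in the anchor of $a_0$, follows the spine, and descends to $\bot$ in the anchor of $a_\ell$. It has $6n+\ell+6n=524n$ arcs.

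Since $H(\pm n,t)=0$, a leaf with $t<T$ has the same height for both signs, and we give it the same anchor. As directed graphs, $\mathcal G_{+1}$ and $\mathcal G_{-1}$ then differ only in the anchors of leaves with $t=T$. Use the same identifiers on the common part. Poles carry no agents, so the agents of these leaves are at distance at least $T>r$ from those of $P$. An algorithm with horizon $r$ therefore gives the same output $x$ along $P$ in both instances.

For $e\in P$, let $\hat\lambda_e$ be the larger of its two shares. By Lemmata 4 and 6, all shares are below $1$ and
$$\sum_{e\in P}\hat\lambda_e=|P|-\tfrac34-\ell\gamma+\ell\kappa H(0,0)\ge|P|-1+\tfrac1{16}.$$
If the algorithm achieves the ratio $\alpha$ on both instances, then $\alpha\,\omega_e(x)\ge\hat\lambda_e$ for all $e\in P$. By (2),
$$\alpha\ge1+\frac1{16\cdot524\,n}\ge1+\frac1{24000\sqrt r}.$$

There are $O(n)$ relays, each has $O(n^6)$ triples, and each anchor has $O(n)$ nodes. This makes $O(n^8)=O(r^4)$ agents. All in-degrees and out-degrees away from the poles are at most $2$, so each agent belongs to at most two parties. ∎

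## V. Locality of the Shares

We next show that, up to a constant factor, no instance carries a signal further than a relay does. In this section and the next, $d=2$. We write a party of size one as $\{v,0\}$, where $0$ is a dummy agent whose value is always zero.

**Lemma 8.** *Let $p$ be fair, and let $\{v,w\}$ be a party with $v\ne0$ and $p_v+p_w<1$. Then there are a resource $\{v,u\}$ and a party $\{u,z\}$ such that $p_v+p_u=1$ and $p_u+p_z\le p_v+p_w$.*

*Proof.* Since $p_v<1$, each tight resource containing $v$ has the form $\{v,u\}$ with $p_u>0$. Raise $p_v$ slightly, and lower all such $p_u$ by the same amount. The result is feasible.

If the claim fails, no lowered agent belongs to a party with utility at most $p_v+p_w$. In particular, $w$ is not lowered. Then $\{v,w\}$ gains and only richer parties lose, contrary to fairness. ∎

**Lemma 9.** *Let $0<\eta\le1$ and $J=\lceil6/\eta^2\rceil$. Suppose that two instances have a common party $k$ and the same local inputs within distance $2J$ of $V_k$. Then their values of $\min\{\lambda_k,1\}$ differ by less than $\eta$.*

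*Proof.* Fix a fair solution of each instance. Let $h=\eta/3$ and
$$\phi(y)=y-hy(1-y).$$
The function $\phi$ fixes $0$ and $1$, and its slope on $[0,1]$ lies in $[\frac23,\frac43]$. Moreover,
$$\phi(y+\sigma)-\phi(y)=\phi(y)-\phi(y-\sigma)+2h\sigma^2.\tag{6}$$

A *state* is a tuple $\xi=(v,w,p,q)$, where $\{v,w\}$ is a party of both instances and $p,q$ are the two fair solutions in some order. Define
$$G(\xi)=\phi(1-p_v)+\phi(q_v)-1,\qquad D(\xi)=\phi(1-p_v)-\phi(p_w).$$
Roughly, $G$ measures the disagreement between the solutions at $v$, and $D$ measures how far the party falls short of $1$ under $p$.

The *mirror* of $\xi$ is $\bar\xi=(w,v,q,p)$. The difference $G-D$ equals $\phi(q_v)+\phi(p_w)-1$ at both $\xi$ and $\bar\xi$. Consequently, one of these two states maximises both $G$ and $D$ over the pair.

*The first state.* Assume that the lemma fails. We can name the solutions and the agents of $k$ so that $p_v+p_w\le1-\eta$ and $q_v-p_v\ge\eta/2$. Then $\xi_0=(v,w,p,q)$ satisfies
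$$G(\xi_0)\ge\eta/2-h/2>0,\qquad D(\xi_0)\ge2\eta/3 .$$

*The next state.* Let $j<J$, and let $\xi_j=(v,w,p,q)$ be a state with positive $G$ and $D$ whose agents are within distance $2j$ of $V_k$. We have $v\neq0$, since otherwise $G(\xi_j)=0$. Also
$$\sigma:=1-p_v-p_w\ge\tfrac34D(\xi_j)>0 .$$
Apply Lemma 8 to $p$. The resource $\{v,u\}$ and the party $\{u,z\}$ occur in both instances, and their agents are within distance $2j+2$ of $V_k$.

Let $\xi'=(z,u,p,q)$. We have $p_u=1-p_v$, $p_u-\sigma=p_w$ and $p_u+\sigma\le1-p_z$. By (6),
$$D(\xi')\ge\phi(p_u+\sigma)-\phi(p_u)=D(\xi_j)+2h\sigma^2\ge D(\xi_j)+hD(\xi_j)^2 .$$
The feasibility of $q$ gives $1-q_u\ge q_v$, and so
$$G(\bar\xi')=\phi(1-q_u)+\phi(p_u)-1\ge G(\xi_j)>0 .$$
Let $\xi_{j+1}$ be the one of $\xi',\bar\xi'$ that maximises both $G$ and $D$. It satisfies both lower bounds.

*The contradiction.* Write $D_j=D(\xi_j)\in(0,1]$. For each $j<J$,
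$$\frac1{D_{j+1}}\le\frac1{D_j}-\frac h{1+hD_j}\le\frac1{D_j}-\frac\eta4 .$$
Hence $1/D_J\le3/(2\eta)-J\eta/4\le0$, which is impossible. ∎

## VI. Local Algorithm

Let $\eta=\epsilon/12$, $J=\lceil6/\eta^2\rceil$ and $R=\lceil1/\eta\rceil$. The algorithm first estimates the shares and then finds a solution that nearly meets the estimates.

For each party $k$, form an instance from all resources and parties that contain an agent within distance $2J$ of $V_k$. If an agent on the boundary is left without a resource, give it a private one. Compute the share $\lambda'_k$ of $k$ in this instance, and let $\mu_k=\min\{\lambda'_k,1\}-\eta$. By Lemmata 3 and 9,
$$0<\min\{\lambda_k,1\}-2\eta\le\mu_k\le\min\{\lambda_k,1\}.\tag{7}$$

Next, following [4], propagate lower and upper bounds and average them. Start from $L_v^0=0$, and let
$$
\begin{aligned}
U_v^t&=1-\max\big(\{0\}\cup\{L_u^t:\{u,v\}\text{ is a resource},\ u\ne v\}\big),\\
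L_v^{t+1}&=\max\big(\{0\}\cup\{\mu_k-U_w^t:V_k=\{v,w\}\}\big),
\end{aligned}
$$
where $U_0^t=0$ for the dummy agent. The output is
$$x_v=\frac1{2R}\sum_{t=0}^{R-1}\big(L_v^t+U_v^t\big).$$
The horizon is $O(J+R)=O(1/\epsilon^2)$.

### A. Feasibility

**Lemma 10.** *The output $x$ is feasible.*

*Proof.* Let $x^*$ be fair. It is feasible, and $\omega_k(x^*)\ge\mu_k$ by (7). Induction on $t$ now gives
$$0\le L_v^t\le x_v^*\le U_v^t\le1.\tag{8}$$
Hence $0\le x_v\le1$. For a resource $\{u,v\}$ we have $U_v^t+L_u^t\le1$ and $U_u^t+L_v^t\le1$. Averaging over $t$ gives $x_u+x_v\le1$. ∎

### B. Approximation Guarantee

**Lemma 11.** *Every party $k$ satisfies $\omega_k(x)\ge(1-1/R)\mu_k$.*

*Proof.* Suppose that $k$ has two agents $v,w$. Then $L_v^{t+1}+U_w^t\ge\mu_k$ and $L_w^{t+1}+U_v^t\ge\mu_k$. Sum these over $t=0,\dots,R-2$; the remaining terms of $x_v+x_w$ are nonnegative by (8).

If $k$ has one agent $v$, then $U_v^t\ge L_v^t\ge\mu_k$ for all $t\ge1$, and the claim follows again. ∎

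*Proof of Theorem 1(b).* By Lemma 11, (7) and $\lambda_k\ge1/2$,
$$\omega_k(x)\ge\min\{\lambda_k,1\}-3\eta\ge(1-\epsilon/2)\min\{\lambda_k,1\}\ge\frac{\min\{\lambda_k,1\}}{1+\epsilon}.$$
Feasibility is Lemma 10. ∎

## VII. Larger Caps and Larger Constraints

For Theorem 2 we take a small instance and control its fair solution from far away.

### A. Wires

Let $Q=(d-1)N+1$. A *wire* of length $N$ has disjoint resources $1,\dots,N$. Resource $j$ consists of agents $a_j,b_j$ and $d-2$ further agents. Each further agent forms a party by itself. The remaining parties are
$$\{a_1\},\ \{b_1,a_2\},\ \dots,\ \{b_{N-1},a_N\},\ \{b_N\}.$$

**Lemma 12.** *A wire has exactly one feasible solution in which all utilities are at least $N/Q$. In this solution, $x_{b_j}=j/Q$.*

*Proof.* The $Q$ parties partition the agents of the $N$ resources. Hence all utilities must equal $N/Q$, and all resources must be tight. Each further agent then has the value $N/Q$, so $x_{a_j}+x_{b_j}=(N+1)/Q$. Starting from $x_{a_1}=N/Q$, we obtain $x_{a_j}=(N+1-j)/Q$ and $x_{b_j}=j/Q$. These values do meet all the conditions. ∎

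A *core* is an instance in which each agent belongs to exactly one resource and exactly one party. A solution of a core is *admissible* if it is feasible and all utilities are at least $1/(d-1)$.

**Lemma 13.** *Suppose that a core $(V,I,K)$ has an admissible solution with all coordinates below $1$. For each $k\in K$, let $x^k$ be any admissible solution. Then, with cap $c$, every ratio*
$$\alpha<\frac1{|I|}\sum_{k\in K}\min\{\omega_k(x^k),c\}$$
*requires a linear horizon.*

*Proof.* Moving each $x^k$ slightly towards the given solution preserves the strict inequality. So we can assume that there is an $\eta\in(0,\frac12]$ such that $x_v^k\le1-\eta$ for all $k,v$, and
$$\alpha|I|<\sum_{k\in K}\big(\min\{\omega_k(x^k),c\}-2d\eta\big).\tag{9}$$

*The instances.* Given $r$, let $N=\lceil(r+2)/\eta\rceil$ and $f(j)=1-(d-1)j/Q$. As $j$ runs from $r+2$ to $N-r-1$, the value $f(j)$ falls from at least $1-\eta$ to at most $\eta$, in steps smaller than $\eta$. Hence for each $k$ and $v$ there is a $j=j(k,v)$ in this range with
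$$x_v^k\le f(j)\le x_v^k+\eta .$$
Build an instance $S^k$ from the core as follows. For each $v\in V$, add $d-1$ new wires of length $N$. Add also one new resource, the *switch* of $v$, which consists of $v$ and the agent $b_{j(k,v)}$ of each of these wires. The instance has $O(r)$ agents.

*The shares.* The solution $x^k$ and the wire solutions of Lemma 12 together are feasible for $S^k$. All their utilities are at least $N/Q$, because $N/Q<1/(d-1)$. By Lemmata 3 and 12, any fair solution $x^*$ of $S^k$ takes the same values on the wires. The switches then give $x_v^*\le x_v^k+\eta$ for all $v\in V$.

Each $v\in V$ belongs to a tight resource, since otherwise its party could gain at no cost. If its switch is tight, then $x_v^*\ge x_v^k$. If its core resource $i$ is tight, then
$$x_v^*\ge1-\sum_{u\in V_i\setminus\{v\}}(x_u^k+\eta)\ge x_v^k-d\eta .$$
So the share of $k$ in $S^k$ is at least $\omega_k(x^k)-2d\eta$.

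*The algorithm.* Name the wire agents by their offsets from the switch, modulo $N$. No end of a wire is visible within distance $r$ of the core. Hence an algorithm with horizon $r$ gives the same output $x$ on the core in every $S^k$. Feasibility implies
$$\sum_{k\in K}\omega_k(x)=\sum_{v\in V}x_v\le|I| .$$
By (9), the algorithm fails to achieve $\alpha$ on some $S^k$. ∎

### B. Cores

**Lemma 14.** *Let $0\le m\le d-2$ be an integer. With cap $c$, every ratio below*
$$B(m)=\frac{d-m}2\,\min\Big\{c,\ 2-\frac{2m}{d-1}\Big\}+m\Big(1-\frac{m-1}{d-1}\Big)$$
*requires a linear horizon.*

*Proof.* Let $\Delta=d-m$. Take the complete bipartite graph $K_{\Delta,\Delta}$ if $\Delta\ge3$, and a long path if $\Delta=2$. Form a core in which each vertex is a resource and each edge is a party with one agent at either end. At each vertex, add $m$ more agents, each forming a party by itself.

Given an edge $ab$, we can assign every other edge to one of its ends so that $a$ and $b$ receive none and no vertex receives more than $\Delta-1$.

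- On a path, choose the end further from $ab$.
- In $K_{\Delta,\Delta}$, assign the edges at $a$ and $b$ to their other ends. In the remaining $K_{\Delta-1,\Delta-1}$, assign a perfect matching to one side and all other edges to the opposite side. The vertices on the two sides receive $2$ and $\Delta-1$ edges in total.

Serve each assigned edge with $1/(d-1)$ from its chosen end, and each party of size one with $1/(d-1)$. No load exceeds $(\Delta-1+m)/(d-1)=1$. There are two ways to complete this to an admissible solution.

- Give $ab$ all the capacity left at $a$ and $b$. Its utility is $2-2m/(d-1)$.
- If $m\ge1$, serve $ab$ with $1/(d-1)$ from $b$. Give all the capacity left at $a$ to a chosen party of size one there. Its utility is $1-(m-1)/(d-1)\le c$.

This defines $x^k$ for every party $k$.

We also need an admissible solution with all coordinates below $1$. For $d=2$ we have $m=0$, and the constant $1/2$ will do. For $d\ge3$, truncate any admissible solution at $1/2$.

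The number of edges per vertex is $\Delta/2$, or tends to $\Delta/2$ as the path grows. Lemma 13 completes the proof. ∎

### C. Upper Bounds

**Lemma 15.** *With cap $1$, the ratio $\beta(d)$ can be achieved with horizon $1$.*

*Proof.* Call $v$ *single* if $\{v\}$ is a party, and let $m_i$ be the number of single agents in resource $i$. By Lemma 3, a fair solution gives each single agent at least $1/d$. Hence the share of a party $\{v\}$ is at most $1-(m_i-1)/d$ for every resource $i$ containing $v$. For a single agent, let
$$z_v=\max\Big\{\frac12,\ \min_{i:\,v\in V_i}\Big(1-\frac{m_i-1}d\Big)\Big\}.$$
For all other agents, let $z_v=1/2$.

Under $z$, each party of size one receives at least its share, and each party of size two receives at least $1$. The load of resource $i$ is at most
$$\max\Big\{\frac d2,\ \frac{d+m_i}2-\frac{m_i(m_i-1)}d\Big\}\le\beta(d).$$
The algorithm outputs $z/\beta(d)$. ∎

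*Proof of Theorem 2.* (a) Apply Lemma 14 with $m=0$, for which $B(0)=cd/2$. The safe algorithm gives party $k$ at least $|V_k|/d\ge\lambda_k/d$. For $d=2$, use Theorem 1(b) and the inequality $\min\{\lambda_k,1\}\ge\min\{\lambda_k,c\}/c$.

(b) In the definition of $\beta(q)$, passing from $m-1$ to $m$ changes the expression by $\frac12-2(m-1)/q$. Hence the maximum is attained at $m=\lceil q/4\rceil$.

For $q=d-1\ge2$, this value satisfies $m\le(d-1)/2\le d-2$. Therefore Lemma 14 applies with $c=1$, and $B(m)=\beta(d-1)$. The upper bound is Lemma 15.

The choice $m=1$ shows that both bounds are at least $(d+1)/2$, with equality for $d\le4$. For $d\ge5$, taking $m=\lceil d/4\rceil$ gives
$$0\le\beta(d)-\beta(d-1)\le\frac{m(m-1)}{d(d-1)}\le\frac{d+3}{16d}\le\frac1{10},$$
and $\beta(d)=d/2+d/8-d/16+O(1)=9d/16+O(1)$. ∎
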